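# Sharp convergence thresholds for randomized iterative methods with Polyak step-size for generalized absolute value equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the randomized iterative method with Polyak step-size for solvable generalized absolute value equations $Ax-B|x|=b$, where $A$ has full rank. For finite families of full-rank sketches, we determine the worst-case convergence threshold for every relaxation parameter. Below the threshold, the method converges linearly in expectation, with a decrease coefficient that is optimal in the worst case. Above it, there are instances whose solution repels the iterates almost surely. The threshold exceeds that of Chen, Zhang, Han and Xie by a factor of up to two, and it depends on the conditioning of the sketched blocks. For Gaussian sketches, we show that this dependence disappears. For any sketch size and any relaxation parameter in $[1,2)$, the method converges linearly if $A$ has full row rank and $\|B\|_2<\sigma_{\min}(A)$, or if $A$ has full column rank $n\ge3$ and $\|B\|_2<\sqrt{1-2/n}\,\sigma_{\min}(A)$. The explicit convergence factor is attained.

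*Key words:* absolute value equations, randomized iterative method, Polyak step-size, linear convergence, Gaussian sketching

*Mathematics subject classification (2020):* 15A06, 65F10, 68W20, 90C33

## 1. Introduction

We consider the generalized absolute value equation (GAVE)
$$Ax-B|x|=b,\tag{1}$$
where $A,B\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, and $|x|$ is taken entrywise. It is closely tied to the linear complementarity problem [8, 12]. Most solvers require $m=n$. The exceptions include successive linearization [7], alternating projections [1], and the randomized iterative method (RIM) of Xie, Qi and Han [13]. The RIM draws a sketching matrix $S$ and takes one gradient step on the sketched residual. Set
$$H:=\mathbb E\left[\frac{SS^\top}{\|A^\top S\|_2^2}\right],\qquad \sigma:=\sigma_{\min}(H^{1/2}A),\qquad \rho:=\frac{\|H^{1/2}B\|_2}{\sigma}.\tag{2}$$
For solvable problems with $A$ of full column rank, the RIM with a constant step-size converges linearly whenever $\rho<1$ [13].

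The Polyak step-size [11] and its stochastic version [5] require no smoothness constant. For linear systems, they correspond to the adaptive step-size of block Kaczmarz methods [9]. Chen, Zhang, Han and Xie [2] introduced this rule into the RIM, with a relaxation parameter $\zeta\in(0,2)$, and called the result RIM-PS. Their main theorem [2, Theorem 3.2] treats finite families of sketches for which $A^\top S$ has full column rank. It gives the mean-square convergence factor
$$1-c_{\zeta,\epsilon}\,\sigma^2+\frac{d_{\zeta,\epsilon}}{\Lambda_{\min}}\|H^{1/2}B\|_2^2,\tag{3}$$
where $1/\Lambda_{\min}$ is the largest squared condition number of $A^\top S$, and the constants are recalled in Remark 3.2. For any choice of parameters, (3) is less than one only if $\rho<\sqrt{\Lambda_{\min}}$. Gaussian sketches, which are tested in [2], are not covered: their sample space is infinite, and $\Lambda_{\min}=0$ once $S$ has two or more columns.

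Stochastic Polyak steps are known to be biased when the sampled problems have no common minimizer [10]. A related effect occurs here, because the step-size is correlated with the sketch. We quantify this effect, assuming that $A$ has full rank and (1) is solvable, or more generally that Assumption 2.2 holds.

1. In the setting of [2], with $\Lambda=\Lambda_{\min}<1$, RIM-PS converges linearly whenever
$$\rho<\tau:=\frac{2\zeta\sqrt\Lambda}{1+\Lambda+\sqrt{(1+\Lambda)^2-4\zeta(2-\zeta)\Lambda}}\tag{4}$$
(Theorem 3.1). For $\zeta\ne1$ and $B\neq0$, both the threshold and the factor strictly improve those of [2]. As $\zeta\to2$, the threshold tends to the Kantorovich constant $2\sqrt\Lambda/(1+\Lambda)$. Capping the step-size removes $\Lambda_{\min}$ and the rank condition on $A^\top S$.
2. The result is optimal in terms of $\zeta$, $\Lambda$ and $\rho$, even for partition sampling (Theorem 3.3). In particular, RIM-PS can fail where the RIM converges. For $\zeta=1$ our bound coincides with (3), which is therefore sharp.
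3. For Gaussian sketches, the conditioning of the sketches plays no role (Theorem 4.2). For example, if $A$ is square, $\zeta=1$, $\|B\|_2<\sigma_{\min}(A)$, and $S$ has $\ell$ columns, the convergence factor is at most
$$1-\frac{\ell\,(\sigma_{\min}^2(A)-\|B\|_2^2)}{\|A\|_F^2+(\ell-1)\|A\|_2^2}.$$

For linear systems, Gaussian sketches have been analyzed with constant step-sizes [4] and with exact projections [3]. Moment identities for Polyak steps in a Gaussian subspace of the variables appear in [14]. We sketch the equations instead, and we must also control the term $B|x|$.

Section 2 collects the preliminaries. Section 3 treats general sketches, Section 4 treats Gaussian sketches, and Section 5 concludes.

## 2. Basic notations and preliminaries

### 2.1. Basic notations

We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $A^\dagger$ for the pseudoinverse, and $\sigma_{\min}(A)$ for the smallest nonzero singular value of $A\ne0$. For positive semidefinite $W$, let $\langle y,z\rangle_W:=y^\top Wz$ and $\|y\|_W^2:=\langle y,y\rangle_W$. The sketches $S_k\in\mathbb R^{m\times\ell}$ are drawn independently from a distribution $\mathcal D$, and $\mathbb E_k$ denotes expectation given $S_0,\dots,S_{k-1}$.

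For $\zeta\in(0,2)$, put
$$\omega:=2-\zeta,\qquad\delta:=|1-\zeta|,\qquad\varphi(t):=\zeta-2\delta t-\omega t^2.$$
Then $\zeta\omega=1-\delta^2$. The function $\varphi$ is strictly decreasing on $[0,\infty)$ and vanishes at
$$t_0:=\min\{1,\zeta/\omega\}=\frac{\zeta}{1+\delta}=\frac{1-\delta}{\omega}.$$

### 2.2. The RIM with Polyak step-size

Starting from $x^0\in\mathbb R^n$, RIM-PS [2] computes
$$r^k=Ax^k-B|x^k|-b,\qquad s^k=S_k^\top r^k,\qquad g^k=A^\top S_ks^k,$$
and sets
$$x^{k+1}=x^k-\alpha_kg^k,\qquad\alpha_k=\omega L^{(k)}_{\rm adap},\qquad L^{(k)}_{\rm adap}:=\frac{\|s^k\|_2^2}{\|g^k\|_2^2}.\tag{5}$$
If $g^k=0$, the iterate does not move, and we use the convention $L^{(k)}_{\rm adap}=1/\|A^\top S_k\|_2^2$. In the spirit of the bounded step-size of [5], we also consider the capped rule
$$\alpha_k=\omega\min\left\{L^{(k)}_{\rm adap},\ K/\|A^\top S_k\|_2^2\right\},\qquad K>1.\tag{6}$$

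### 2.3. Useful assumptions and lemmas

The first assumption is the one made in [2].

**Assumption 2.1.** The sample space of $\mathcal D$ is finite, $\mathbb E[SS^\top]$ is positive definite, and each $A^\top S$ has full column rank.

Under this assumption, $H$ is positive definite, and we set
$$\Lambda_{\min}:=\min_S\frac{\sigma_{\min}^2(A^\top S)}{\|A^\top S\|_2^2}.$$
If $\Lambda_{\min}=1$, then (5) is the RIM with a constant step-size. We therefore concentrate on $\Lambda_{\min}<1$.

**Assumption 2.2.** The GAVE (1) has a solution $x^*\in x^0+\operatorname{Range}(A^\top)$.

Since $g^k\in\operatorname{Range}(A^\top)$, the error $e^k:=x^k-x^*$ then lies in $\operatorname{Range}(A^\top)$ for all $k$. With $w^k:=|x^k|-|x^*|$, we have
$$r^k=Ae^k-Bw^k,\qquad\|w^k\|_2\le\|e^k\|_2.$$

Assumption 2.2 is implicit in the proof in [2], and it cannot be dropped. For example, the system $x_1-\beta|x_2|=0$, $x_1+\beta|x_2|=0$ with $\beta>0$ has only the zero solution, but the method never changes $x_2$. The assumption holds whenever $A$ has full column rank and (1) is solvable. The next lemma covers full row rank.

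**Lemma 2.3.** *Suppose that $A$ has full row rank and $\|MB\|_2<\sigma_{\min}(MA)$ for some nonsingular $M$. Then Assumption 2.2 holds for every $b$ and $x^0$.*

*Proof.* Since $A^\dagger B=(MA)^\dagger MB$, we have $\|A^\dagger B\|_2<1$. Hence $x\mapsto x^0+A^\dagger(B|x|+b-Ax^0)$ is a contraction of $x^0+\operatorname{Range}(A^\top)$. Its fixed point solves (1), because $AA^\dagger=I$. ∎

For any positive semidefinite inner product, the Cauchy–Schwarz inequality gives
$$\begin{aligned}2\langle u,u-v\rangle-\omega\|u-v\|^2&=\zeta\|u\|^2-2(\zeta-1)\langle u,v\rangle-\omega\|v\|^2\\&\ge\zeta\|u\|^2-2\delta\|u\|\|v\|-\omega\|v\|^2.\end{aligned}\tag{7}$$
The analysis in [2] splits (7) into a positive and a negative term, and then bounds the step-size separately in each. The following lemma uses the fact that both terms carry the same step-size.

**Lemma 2.4.** *Let $K>1$, $0<c\le\zeta$, $cd\ge K$, and $(\zeta-c)(d-\omega)=\delta^2$. Then for all $L\in[1,K]$ and $a_1,a_2\in\mathbb R$,*
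$$L(\zeta a_1^2-2\delta a_1a_2-\omega a_2^2)\ge ca_1^2-da_2^2.$$

*Proof.* The difference of the two sides is a quadratic form with diagonal entries $L\zeta-c$ and $d-L\omega$. Both are nonnegative, since $c\le\zeta$ and $d\ge K/\zeta\ge K\omega$. The last hypothesis is equivalent to $\zeta d+\omega c=1+cd$. Hence the determinant of the form is
$$(L\zeta-c)(d-L\omega)-L^2\delta^2=L(\zeta d+\omega c)-cd-L^2=(L-1)(cd-L)\ge0.\qquad∎$$

Given $K>1$, let $p$ be the smaller root of $\Pi(x):=\omega x^2-(1+K)x+\zeta K$, and set
$$q:=K/p,\qquad\tau:=\sqrt{p/q}=p/\sqrt K.$$
For $K=1/\Lambda$, this is the number in (4). If $\zeta=1$, then $(p,q)=(1,K)$, and we put $t_1:=0$. Otherwise, we put
$$t_1:=\frac{\zeta-p}{\delta},\qquad t_2:=\frac{\zeta-p/K}{\delta}.$$
Finally, define
$$\Phi(t):=\begin{cases}\varphi(t),&0\le t\le t_1,\\ p-qt^2,&t>t_1.\end{cases}\tag{8}$$

**Lemma 2.5.** *The pair $(c,d)=(p,q)$ satisfies the hypotheses of Lemma 2.4, and $\Phi(t)>0$ if and only if $t<\tau$. If $\zeta\ne1$, then moreover*
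$$p>t_0,\qquad0<t_1<\tau<t_2,\qquad\varphi(t_1)=p-qt_1^2,\qquad K\varphi(t_2)=p-qt_2^2.$$

*Proof.* The case $\zeta=1$ is immediate, so let $\delta>0$. Direct substitution gives
$$\Pi(t_0)=(K-1)\delta t_0>0,\qquad\Pi(Kt_0)=-K(K-1)\delta t_0<0,\qquad\Pi(\zeta)=-\zeta\delta^2<0.$$
Thus $t_0<p<\min\{\zeta,Kt_0\}$. Dividing $\Pi(p)=0$ by $p$ gives $\zeta q+\omega p=1+pq$, so Lemma 2.4 applies.

For $L=1$ and $L=K$, the form in the proof of that lemma is singular. It vanishes at $a_2/a_1=(L\zeta-p)/(L\delta)$, which gives the two identities. Since $t_0=(\zeta-t_0)/\delta$, the bounds on $p$ yield $0<t_1<t_0<t_2$. Therefore $p-qt_1^2>0>p-qt_2^2$, that is, $t_1<\tau<t_2$. The sign of $\Phi$ follows. ∎

## 3. RIM-PS with general sketches

We first prove the convergence bound and then show that it is optimal.

### 3.1. Convergence analysis

**Theorem 3.1.** *Let $\zeta\in(0,2)$, let Assumption 2.2 hold, and let $H,\sigma,\rho$ be given by (2). Suppose that one of the following holds:*

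*(a) Assumption 2.1 holds, $K=1/\Lambda_{\min}>1$, and the step-size is (5).*

*(b) $A^\top S\ne0$ almost surely, $H$ is finite and positive definite, and the step-size is (6) with any $K>1$.*

*Then*
$$\mathbb E_k\|x^{k+1}-x^*\|_2^2\le\bigl(1-\omega\sigma^2\Phi(\rho)\bigr)\|x^k-x^*\|_2^2.$$
*The factor is less than one if and only if $\rho<\tau$.*

*Proof.* In both cases,
$$L:=\frac{\alpha_k\|A^\top S_k\|_2^2}{\omega}\in[1,K]\qquad\text{and}\qquad\alpha_k\|g^k\|_2^2\le\omega\|s^k\|_2^2.$$
Let $u=S_k^\top Ae^k$ and $v=S_k^\top Bw^k$, so that $s^k=u-v$. Let $a_1=\|u\|_2/\|A^\top S_k\|_2$ and $a_2=\|v\|_2/\|A^\top S_k\|_2$. By (7),
$$\begin{aligned}\|e^{k+1}\|_2^2&\le\|e^k\|_2^2-\alpha_k\bigl(2\langle u,u-v\rangle-\omega\|u-v\|_2^2\bigr)\\&\le\|e^k\|_2^2-\omega L(\zeta a_1^2-2\delta a_1a_2-\omega a_2^2).\end{aligned}$$
Since $e^k\in\operatorname{Range}(A^\top)$ and $H$ is positive definite,
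$$\mathbb E_ka_1^2=\|Ae^k\|_H^2\ge\sigma^2\|e^k\|_2^2,\qquad\mathbb E_ka_2^2=\|Bw^k\|_H^2\le\rho^2\sigma^2\|e^k\|_2^2.$$
If $\rho=0$, then $a_2=0$, and the claim follows from $L\ge1$. Otherwise, any pair $(c,d)$ as in Lemma 2.4 gives
$$\mathbb E_k\|e^{k+1}\|_2^2\le\bigl(1-\omega\sigma^2(c-d\rho^2)\bigr)\|e^k\|_2^2.$$

For $\rho>t_1$, take $(c,d)=(p,q)$. For $0<\rho\le t_1$, take $(c,d)=(\zeta-\delta\rho,\ \omega+\delta/\rho)$. This pair satisfies $(\zeta-c)(d-\omega)=\delta^2$ and equals $(p,q)$ at $\rho=t_1$. Both of its entries grow as $\rho$ decreases, so $cd\ge K$. Finally, $c-d\rho^2=\varphi(\rho)$. The last assertion follows from Lemma 2.5. ∎

If $A$ has full column rank, we may take for $x^*$ a solution nearest to $x^k$. The same bound then holds for the squared distance to the solution set, which is the form used in [2].

**Remark 3.2.** In our notation, the constants in (3) are $c_{\zeta,\epsilon}=\omega(\zeta-\delta\epsilon)$ and $d_{\zeta,\epsilon}=\omega(\omega+\delta/\epsilon)$, with $\epsilon>0$ free. By the arithmetic–geometric mean inequality, (3) is at least $1-\omega\sigma^2\varphi(\sqrt K\rho)$, where $K=1/\Lambda_{\min}$. The threshold of [2] is thus $t_0/\sqrt K$, whereas ours is $p/\sqrt K$.

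Let $\zeta\ne1$. Then $p>t_0$, and
$$\Phi(\rho)>\varphi(\sqrt K\rho)\qquad\text{for }0<\rho\le t_0/\sqrt K.$$
This is clear for $\rho\le t_1$. For the remaining values, note that $y\mapsto\varphi(\sqrt{Ky})-p+qy$ is convex and is negative at both $y=t_1^2$ and $y=t_0^2/K$.

For $\rho\le t_1$, our factor does not involve $K$ at all. When $\zeta\ge1$, it then equals the factor for the RIM with constant step-size $\omega$ in [13, Theorem 4.1(ii)].

As $\zeta\to2$, we have $\tau\to2\sqrt K/(1+K)$. For instance, $\rho=1/2$ requires $\Lambda_{\min}>1/4$ in [2], while $\Lambda_{\min}>7-4\sqrt3\approx0.072$ suffices here for a suitable $\zeta$. In case (b), $K$ is chosen by the user, so every $\rho<1$ is covered by a suitable $(K,\zeta)$.

### 3.2. Sharpness of the threshold and the rate

By partition sampling we mean the following scheme from [2]. The rows are split into fixed blocks $\mathcal I$, and $S=I_{:,\mathcal I}$ is drawn with probability proportional to $\|A_{\mathcal I,:}\|_2^2$.

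**Theorem 3.3.** *Let $\zeta\in(0,2)$, $\Lambda,\rho\in(0,1)$, $\eta>0$, and $K=1/\Lambda$. There exist a GAVE with a unique solution $x^*$ and with $A$ of full column rank, and a partition sampling satisfying Assumption 2.1, such that*
$$H=I,\qquad\Lambda_{\min}=\Lambda,\qquad\|B\|_2=\rho\,\sigma_{\min}(A),$$
*and RIM-PS behaves as follows.*

*(i) If $\rho\le\tau$, then whenever $\|x^k-x^*\|_2<1$,*
$$\mathbb E_k\|x^{k+1}-x^*\|_2^2\ge\bigl(1-\omega\sigma^2(\Phi(\rho)+\eta)\bigr)\|x^k-x^*\|_2^2.$$

*(ii) If $\rho>\tau$, then from every $x^0$ with $0<\|x^0-x^*\|_2<1$, the iterates almost surely leave the open unit ball around $x^*$.*

*Proof.* **Step 1: the parameters.** We choose $\theta_1,\theta_2,\rho_1,\rho_2>0$ with
$$\theta_1+\theta_2=1,\qquad\theta_1\rho_1^2+\theta_2\rho_2^2=\rho^2,$$
such that $\Psi:=\theta_1\varphi(\rho_1)+\theta_2K\varphi(\rho_2)$ is less than $\Phi(\rho)+\eta$ in case (i) and negative in case (ii).

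If $\zeta=1$, then $\Psi=\theta_1+\theta_2K-K\rho^2+(K-1)\theta_1\rho_1^2$. This tends to $1-K\rho^2=\Phi(\rho)$ as $\theta_1\to1$ and $\rho_1\to0$, which suffices in both cases. If $\zeta\ne1$, there are three possibilities.

- For $\rho\le t_1$, take $\rho_1=\rho_2=\rho$ and $\theta_1$ close to one.
- For $t_1<\rho\le\tau$, take $\rho_j=t_j$. Lemma 2.5 gives $\theta_1\in(0,1)$ and $\Psi=\Phi(\rho)$.
- For $\rho>\tau$, start from the choice for $\tau$, where $\Psi=0$, and multiply $\rho_1,\rho_2$ by $\rho/\tau$. Since $\varphi$ is strictly decreasing, $\Psi$ becomes negative.

**Step 2: the instance.** Let $2\le\ell\le n$, with $n$ a power of two. Let $F\in\mathbb R^{\ell\times n}$ consist of $\ell$ rows of a normalized Hadamard matrix, so that $FF^\top=I$ and $F_{ij}^2=1/n$. Put
$$D_1=I_\ell,\qquad D_2=\operatorname{diag}(1,\sqrt\Lambda,\dots,\sqrt\Lambda),\qquad\ell_j=\|D_j\|_F^2,\qquad\pi_j=n\sigma^2\theta_j/\ell_j,$$
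where $\sigma>0$ is determined by $\pi_1+\pi_2=1$. Note that $n\sigma^2\ge\ell_2\ge\Lambda\ell$.

Let $\varsigma=1$ if $\zeta\ge1$, and $\varsigma=-1$ otherwise. The row blocks of $A$ and $B$ are
$$A_{j,\varepsilon}=\sqrt{\pi_j2^{-n}}\,D_jF\operatorname{diag}(\varepsilon),\qquad B_{j,\varepsilon}=\varsigma\rho_jA_{j,\varepsilon},\qquad j\in\{1,2\},\quad\varepsilon\in\{\pm1\}^n.$$
Block $(j,\varepsilon)$ is drawn with probability $\pi_j2^{-n}=\|A_{j,\varepsilon}\|_2^2$. Hence $H=I$ and $\Lambda_{\min}=\Lambda$. Summing over $\varepsilon$ cancels the off-diagonal terms, so
$$A^\top A=\sigma^2I,\qquad B^\top B=\rho^2\sigma^2I.$$
Let $x^*=(1,\dots,1)^\top$ and $b=(A-B)x^*$. The solution is unique because $\rho<1$.

**Step 3: the logarithmic drift.** Suppose that $0<\|e^k\|_2<1$, so that $w^k=e^k$. If block $(j,\varepsilon)$ is drawn, put
$$z=\frac{F\operatorname{diag}(\varepsilon)e^k}{\|e^k\|_2},\qquad X_j=\frac{\|D_jz\|_2^4}{\|D_j^2z\|_2^2},$$
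with $X_j=0$ if $z=0$. Expanding (5) gives
$$\frac{\|e^{k+1}\|_2^2}{\|e^k\|_2^2}=1-\Bigl[1-\bigl(1-\omega(1-\varsigma\rho_j)\bigr)^2\Bigr]X_j=1-\omega\varphi(\rho_j)X_j,\tag{9}$$
where we used $1-\omega\varphi(\rho_j)=(\delta+\omega\rho_j)^2>0$.

We have $X_1=\|z\|_2^2\le1$. The Cauchy–Schwarz inequality gives $X_2\le\|z\|_2^2$. The inequality $y_1^2/y_2\ge2Ky_1-K^2y_2$ for $y_2>0$ gives
$$X_2\ge2K\|D_2z\|_2^2-K^2\|D_2^2z\|_2^2=\|z\|_2^2-(K-1)^2z_1^2.$$
Each $z_i$ is a Rademacher sum with variance $1/n$, so $\mathbb Ez_i^4\le3/n^2$. Consequently,
$$n\mathbb EX_1=\ell,\qquad\ell-(K-1)^2\le n\mathbb EX_2\le\ell,\qquad\mathbb EX_j^2\le\frac{3\ell^2}{n^2}\le\frac{3K\sigma^2\ell}{n}.$$
In particular, $n\mathbb EX_2/\ell_2=K+O(1/\ell)$.

Since $\omega\varphi(\rho_j)<1$, there is a constant $C$ such that
$$\log(1-\omega\varphi(\rho_j)X)\ge-\omega\varphi(\rho_j)X-CX^2\qquad\text{for }X\in[0,1],\ j=1,2.$$
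Taking expectations with the weights $\pi_j$, we obtain
$$\mathbb E_k\log\frac{\|e^{k+1}\|_2^2}{\|e^k\|_2^2}\ge-\omega\sigma^2\bigl(\Psi+O(1/\ell)+O(\ell/n)\bigr).\tag{10}$$
The implied constants do not depend on $e^k$, $\ell$ or $n$. We fix $\ell$ large, and then $n$ large, so that the bracket is below $\Phi(\rho)+\eta$ in case (i) and negative in case (ii).

**Step 4: conclusion.** Part (i) follows from (10) and the inequality $y\ge1+\log y$.

In case (ii), the right-hand side of (10) is bounded below by a constant $\gamma>0$. By (9), the ratio of successive squared errors inside the ball lies between two positive constants. Let $C'\ge1$ be the upper one, and let $T$ be the exit time from the ball. Summing (10) up to time $\min\{k,T\}$ gives
$$\gamma\,\mathbb E\min\{k,T\}\le\log C'-\log\|e^0\|_2^2\qquad\text{for all }k.$$
Hence $\mathbb ET<\infty$. ∎

Beyond the Kantorovich constant, one small problem defeats all relaxation parameters simultaneously.

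**Example 3.4.** Let $\Lambda,\rho\in(0,1)$, $b=0$, and
$$A=\begin{pmatrix}1&0\\0&1\\\sqrt\Lambda&0\\0&1\end{pmatrix},\qquad B=\rho\begin{pmatrix}\sqrt\Lambda&0\\0&0\\1&0\\0&0\end{pmatrix}.$$
Sample the blocks $\{1,2\}$ and $\{3,4\}$ with equal probability. Then $H=I/2$, $\Lambda_{\min}=\Lambda$, and $\|B\|_2=\rho\sigma_{\min}(A)$.

Starting from $x^0=(1,0)^\top$, we have $x_2^k=0$ and
$$x_1^{k+1}=(1-\omega)x_1^k+\omega\xi_k|x_1^k|,$$
where $\xi_k$ is uniform on $\{\rho\sqrt\Lambda,\ \rho/\sqrt\Lambda\}$. If $\omega\le1$, then $x_1^k$ stays positive. If $\omega>1$, then $(1-\omega)x_1^k\ge(1-\omega)|x_1^k|$. In both cases,
$$\mathbb E|x_1^k|\ge\left(1+\omega\Bigl(\frac{\rho(1+\Lambda)}{2\sqrt\Lambda}-1\Bigr)\right)^k.$$
Thus, for $\rho>2\sqrt\Lambda/(1+\Lambda)$, RIM-PS diverges in mean for every $\zeta\in(0,2)$, although the RIM converges.

## 4. RIM-PS with Gaussian sketches

In this section, $S\in\mathbb R^{m\times\ell}$ has independent $\mathcal N(0,1)$ entries, $\ell\ge1$ is arbitrary, and the step-size is the uncapped rule (5). Let
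$$\nu:=\operatorname{rank}(A),\qquad P:=AA^\dagger,\qquad R_t:=(I+tAA^\top)^{-1}\quad(t\ge0).$$

The next lemma computes the expected Polyak step exactly. It uses the classical Laplace transform device for ratios of Gaussian quadratic forms; see, for example, [6].

**Lemma 4.1.** *Suppose that $\nu=m$ or $\nu\ge3$. Let $r\ne0$ and $\hat r=r/\|r\|_2$. Then*
$$\mathbb E\left[\frac{\|S^\top r\|_2^2}{\|A^\top SS^\top r\|_2^2}\,SS^\top r\right]=Wr,\qquad W:=\frac\ell2\int_0^\infty\psi(t)R_t\,dt,$$
*where $\psi(t):=(\det R_t)^{1/2}(\hat r^\top R_t\hat r)^{(\ell-1)/2}$.*

*Proof.* The vector $z=S^\top\hat r\sim\mathcal N(0,I_\ell)$ is independent of $(I-\hat r\hat r^\top)S$. Hence $SS^\top\hat r=\|z\|_2\,y$, where
$$y=\|z\|_2\hat r+\xi,$$
and $\xi\sim\mathcal N(0,I-\hat r\hat r^\top)$ is independent of $z$. The random vector in the statement equals $\|r\|_2f(y)$, with
$$f(y):=\frac{(\hat r^\top y)\,y}{\|A^\top y\|_2^2}.$$

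The variable $\hat r^\top y=\|z\|_2$ has density proportional to $h^{\ell-1}e^{-h^2/2}$ on $h>0$, and $f$ is even. Therefore
$$\mathbb Ef(y)=\mu_{\ell-1}^{-1}\,\mathbb E\bigl[|\hat r^\top Y|^{\ell-1}f(Y)\bigr],$$
where $Y\sim\mathcal N(0,I_m)$ and $\mu_j$ is the $j$-th absolute moment of $\mathcal N(0,1)$. The expectation converges absolutely, since $\|Y\|_2^{\ell+1}/\|PY\|_2^2$ is integrable when $\nu=m$ or $\nu\ge3$.

Insert $\|A^\top Y\|_2^{-2}=\frac12\int_0^\infty e^{-t\|A^\top Y\|_2^2/2}dt$, and absorb the exponential into the Gaussian density. With $Y_t\sim\mathcal N(0,R_t)$, Fubini's theorem gives
$$\mathbb Ef(y)=\frac1{2\mu_{\ell-1}}\int_0^\infty(\det R_t)^{1/2}\,\mathbb E\bigl[|\hat r^\top Y_t|^{\ell-1}(\hat r^\top Y_t)Y_t\bigr]dt.$$
We have $\mathbb E[Y_t\mid\hat r^\top Y_t]=(\hat r^\top Y_t)R_t\hat r/(\hat r^\top R_t\hat r)$. The inner expectation is thus
$$\mu_{\ell+1}(\hat r^\top R_t\hat r)^{(\ell-1)/2}R_t\hat r.$$
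Since $\mu_{\ell+1}=\ell\mu_{\ell-1}$, the formula follows. The matrix $W$ is finite because $\psi(t)=O(t^{-\nu/2})$, and $\|R_t\|_2=O(1/t)$ when $\nu=m$. ∎

The matrix $W$ depends on the residual, but it is always a positive mixture of the resolvents $R_t$. This is enough to control the bias. Define
$$\widetilde B:=\begin{cases}B,&\nu=m,\\ PB+\sqrt{\frac{\nu}{\nu-2}}\,(I-P)B,&3\le\nu<m,\end{cases}\qquad\tilde\rho:=\frac{\|\widetilde B\|_2}{\sigma_{\min}(A)}.$$

**Theorem 4.2.** *Let $\zeta\in(0,2)$ and $\ell\ge1$. Suppose that $\nu=m$ or $\nu\ge3$, that Assumption 2.2 holds, and that $\tilde\rho<t_0$. Then RIM-PS with Gaussian sketches satisfies*
$$\mathbb E_k\|x^{k+1}-x^*\|_2^2\le\left(1-\frac{\ell\,\omega\,\varphi(\tilde\rho)\,\sigma_{\min}^2(A)}{\|A\|_F^2+(\ell-1)\|A\|_2^2}\right)\|x^k-x^*\|_2^2.\tag{11}$$
*In particular, for $\zeta\in[1,2)$, it converges linearly in expectation from every $x^0$ in each of the following cases:*

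*(i) $A$ has full row rank and $\|B\|_2<\sigma_{\min}(A)$.*

*(ii) $A$ has full column rank, $n\ge3$, (1) is solvable, and $\|B\|_2<\sqrt{1-2/n}\,\sigma_{\min}(A)$.*

*Proof.* Write $e,w,r$ for $e^k,w^k,r^k$. If $r=0$, then $Ae=Bw$. Since $\|B\|_2\le\|\widetilde B\|_2<\sigma_{\min}(A)$, this forces $e=0$, and there is nothing to prove.

Let $r\ne0$. Then $g^k\ne0$ almost surely. By (5) and Lemma 4.1,
$$\mathbb E_k\|e^{k+1}\|_2^2=\|e\|_2^2-\omega\bigl(2\langle Ae,r\rangle_W-\omega\|r\|_W^2\bigr).\tag{12}$$
Put $\lambda=\sigma_{\min}^2(A)$ and
$$\gamma_0=\frac\ell2\int_0^\infty\psi(t)\,dt,\qquad\gamma_1=\frac\ell2\int_0^\infty\frac{\psi(t)}{1+t\lambda}\,dt.$$
The quantity $\gamma_0$ is used only when $3\le\nu<m$, and it is then finite. Let $\lambda_1,\dots,\lambda_\nu\ge\lambda$ be the nonzero eigenvalues of $AA^\top$.

**Step 1: the term $Ae$.** On $\operatorname{Range}(A^\top)$, the eigenvalues of $A^\top R_tA$ are $\lambda_i/(1+t\lambda_i)\ge\lambda/(1+t\lambda)$. Hence
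$$\|Ae\|_W^2\ge\gamma_1\lambda\|e\|_2^2.\tag{13}$$

**Step 2: the term $Bw$.** We claim that
$$\|Bw\|_W^2\le\gamma_1\|\widetilde Bw\|_2^2\le\gamma_1\lambda\tilde\rho^2\|e\|_2^2.\tag{14}$$
If $\nu=m$, this follows from $W\preceq\gamma_1I$. Otherwise, $W\preceq\gamma_1P+\gamma_0(I-P)$, and it suffices to show that $(\nu-2)\gamma_0\le\nu\gamma_1$.

Write $\psi(t)=(1+t\lambda)^{-\nu/2}h(t)$. The function $h$ is nonincreasing, since so are $\hat r^\top R_t\hat r$ and each ratio $(1+t\lambda)/(1+t\lambda_i)$. The function
$$\chi(t):=(1+t\lambda)^{-\nu/2}\Bigl(\frac{\nu}{1+t\lambda}-(\nu-2)\Bigr)$$
has integral $2/\lambda-2/\lambda=0$ over $[0,\infty)$. It changes sign exactly once, from positive to negative, at some point $t_*$. Thus
$$\nu\gamma_1-(\nu-2)\gamma_0=\frac\ell2\int_0^\infty\chi(t)\bigl(h(t)-h(t_*)\bigr)dt\ge0,$$
which proves (14).

**Step 3: a lower bound on $\gamma_1$.** Bernoulli's inequality gives $1+t\lambda_i\le(1+t\lambda)^{\lambda_i/\lambda}$. It follows that
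$$\det R_t\ge(1+t\lambda)^{-\|A\|_F^2/\lambda},\qquad\hat r^\top R_t\hat r\ge(1+t\lambda)^{-\|A\|_2^2/\lambda}.$$
With $N:=\|A\|_F^2+(\ell-1)\|A\|_2^2$, we obtain
$$\gamma_1\ge\frac\ell2\int_0^\infty(1+t\lambda)^{-N/(2\lambda)-1}dt=\frac\ell N.$$

**Step 4: conclusion.** By (13) and (14), $\|Bw\|_W\le\tilde\rho\|Ae\|_W$. Applying (7) in the $W$ inner product and using $\varphi(\tilde\rho)>0$, we get
$$2\langle Ae,r\rangle_W-\omega\|r\|_W^2\ge\varphi(\tilde\rho)\|Ae\|_W^2\ge\frac{\ell\lambda\varphi(\tilde\rho)}N\|e\|_2^2.$$
Together with (12), this proves (11).

For $\zeta\ge1$, we have $t_0=1$. Case (i) follows from Lemma 2.3 with $M=I$. Case (ii) follows from $\|\widetilde B\|_2\le\sqrt{n/(n-2)}\,\|B\|_2$. ∎

**Remark 4.3.** The factor in (11) is attained for every $n$, $\ell$, $\zeta$ and $\tilde\rho<t_0$. Take $A=I_n$, $B=\varsigma\tilde\rho I_n$, $x^*=(1,\dots,1)^\top$ and $\|e^0\|_2<1$, with $\varsigma$ as in the proof of Theorem 3.3. Each step decreases the squared error by $\omega\varphi(\tilde\rho)L^{(k)}_{\rm adap}\|S_k^\top e^k\|_2^2\ge0$, so $w^k=e^k$ for all $k$. Here $W=\frac{\ell}{n+\ell-1}I$, and (11) is an equality at every iteration.

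The constant $\sqrt{1-2/n}$ in case (ii) cannot be increased either. Take $\ell=\zeta=1$, $b=0$, and
$$A=\begin{pmatrix}I_n\\0\end{pmatrix},\qquad B=\beta\begin{pmatrix}0\\I_n\end{pmatrix}.$$
Then $W=\frac1nP+\frac1{n-2}(I-P)$, and (12) gives
$$\mathbb E\|x^k\|_2^2=\Bigl(1-\frac1n+\frac{\beta^2}{n-2}\Bigr)^k\|x^0\|_2^2.$$
For $x^0\ne0$, this tends to zero only if $|\beta|<\sqrt{1-2/n}$.

**Example 4.4.** The Gaussian experiments in [2] use $m=2000$, $n=1000$, $\ell=100$, $\zeta=1$ and $\|B\|_2=1$. The singular values of $A$ are equally spaced in $[2,2\kappa_A]$, so Theorem 4.2(ii) applies. The factor in (11) is at most $0.973$ for $\kappa_A=2$ and at most $0.9985$ for $\kappa_A=10$, for every choice of singular vectors and every condition number of $B$.

## 5. Conclusion

We have determined the worst-case convergence threshold of RIM-PS for finite families of full-rank sketches, together with the optimal decrease coefficient below it. For general sketches, including partition sampling, the dependence on $\Lambda_{\min}$ is unavoidable unless the step-size is modified, for example by a cap. For Gaussian sketches, the unmodified method converges at an explicit rate that does not involve $\Lambda_{\min}$.

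Our lower bounds concern worst-case instances and do not preclude better behavior on a given problem. It remains open whether an analogue of Theorem 4.2 holds for uniform row sampling under an incoherence condition.
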